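\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{problem}{\bf Problem}
\numberwithin{equation}{section}

\newcommand{\alg}[1]{\mathbf{#1}}
\newcommand{\me}{\mathbf{m}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oh}{\omega^{\mathrm{hyb}}}
\newcommand{\oi}{\omega^{\mathrm{ind}}}
\DeclareMathOperator{\Var}{Var}

\title{Uniform stability of Arrow type theorems over median algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

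\begin{abstract}
Let $f$ map a finite product of median algebras, with a finitely supported
product distribution, to a median algebra $\alg B$ of finite rank $r$. We bound
the distance from $f$ to the mappings with at most $r$ essential arguments in
terms of the probability that $f$ fails to preserve a median. The bounds do not
depend on the factors, on their number or on the distribution. For triples made
of two independent tuples and their hybrid along the worst set of coordinates, we
find the optimal bound for every such $\alg B$, up to an absolute constant. For
independent triples, a uniform bound tending to zero exists if and only if the
finite subalgebras of $\alg B$ have boundedly many leaves. For a finite tree with
$\ell$ leaves and maximum degree $d$, and failure probability $\eps$, the optimal
bound has order $\min\{1,\sqrt{\ell\eps}+(d\eps)^{1/3}\}$.
\end{abstract}

\maketitle

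\section{Introduction}\label{sec:intro}

Chains, trees, distributive lattices and median graphs all carry a symmetric
ternary operation $\me$ that satisfies
\[
\me(a,a,b)=a,\qquad \me(\me(a,b,c),u,v)=\me(a,\me(b,u,v),\me(c,u,v)).
\]
A nonempty set with such an operation is a \emph{median algebra}; see
\cite{BH,Bow,vdV}. A mapping
\begin{equation}\label{eq:f}
f\colon \alg A_1\times\cdots\times\alg A_n\to\alg B
\end{equation}
between median algebras can be read as a rule that turns the opinions of $n$
voters into an outcome. Couceiro, Marichal and Teheux \cite{CMT} proved that, over
chains, a rule that preserves medians depends on at most one voter. Couceiro,
Foldes and Meletiou then found the exact scope of this analogue of Arrow's theorem
\cite{Arrow}.

\begin{thm}[\cite{CFM}]\label{thm:CFM}
The trees are precisely the median algebras $\alg B$ for which no
median-homomorphism \eqref{eq:f} has two essential arguments.
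\end{thm}

The \emph{rank} of $\alg B$ is the supremum of the integers $r$ such that
$\{0,1\}^r$ embeds in $\alg B$. Trees are the median algebras of rank at most $1$.
Couceiro and Meletiou extended Theorem~\ref{thm:CFM} to higher rank.

\begin{thm}[\cite{CM}]\label{thm:CM}
If $\alg B$ has finite rank $r$, then every median-homomorphism \eqref{eq:f} has
at most $r$ essential arguments.
\end{thm}

These theorems say nothing about a rule that preserves only most medians. For
Arrow's original theorem, the corresponding stability question was answered by
Kalai \cite{Kalai}, Mossel \cite{Mossel} and Keller \cite{Keller}. For the
two-element median algebra, stability is a case of the results on approximate
polymorphisms of Chase, Filmus, Minzer, Mossel and Saurabh \cite{CFMMS}. Alekseev
and Filmus \cite{AF} treat all Boolean predicates, and predicates on larger finite
alphabets that satisfy a flexibility condition; see also \cite{Filmus}. These
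theorems on polymorphisms fix a finite alphabet and a distribution, and their
bounds depend on both.

Here we determine when Theorems~\ref{thm:CFM} and~\ref{thm:CM} are stable
\emph{uniformly}, that is, with bounds that depend on $\alg B$ alone. The algebras
may be infinite. Each $\alg A_i$ carries an arbitrary finitely supported
probability measure $\mu_i$, and $x,y,z$ denote independent tuples with law
$\mu=\mu_1\otimes\cdots\otimes\mu_n$. For $k\ge1$, let
\[
\delta_k(f)=\min\{\Pr[f(x)\ne g(x)]: g\text{ has at most $k$ essential arguments}\}.
\]
For $S\subseteq[n]=\{1,\dots,n\}$, the \emph{hybrid} $x_Sy$ is the tuple that
agrees with $x$ on $S$ and with $y$ on $\bar S=[n]\setminus S$. Note that
$\me(x,y,x_Sy)=x_Sy$. We test the preservation of medians on hybrid triples and on
independent triples:
\begin{align*}
\eta(f)&=\max_{S\subseteq[n]}\Pr[f(x_Sy)\ne\me(f(x),f(y),f(x_Sy))],\\
\eps(f)&=\Pr[f(\me(x,y,z))\ne\me(f(x),f(y),f(z))].
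\end{align*}

For hybrid triples we prove that, whenever $\alg B$ has finite rank $r$,
\[
\delta_r(f)\le C\sqrt{r\,\eta(f)},
\]
where $C$ is an absolute constant. Up to the value of $C$ and truncation at $1$,
this is optimal for every such $\alg B$ (Theorem~\ref{thm:hyb}). The case
$\eta(f)=0$ gives back Theorem~\ref{thm:CM}.

For independent triples two more invariants appear. Let $d$ be the supremum of the
vertex degrees, and $\ell$ the supremum of the numbers of leaves, in the covering
graphs of the finite subalgebras of $\alg B$. If $\ell=\infty$, then uniform
stability fails, even when $\alg B$ is a tree. If $\ell<\infty$, then
\[
\delta_r(f)\le C\Big(\sqrt{\ell\,\eps(f)}+\big(rd\,\eps(f)\big)^{1/3}\Big),
\qquad
\delta_d(f)\le C\sqrt{\ell\,\eps(f)}.
\]
In the same sense as above, the first bound is optimal for every tree with
$\ell<\infty$, and the second for every $\alg B$ with $\ell<\infty$. For all these
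$\alg B$, the best exponent of $\eps(f)$ in a bound for $\delta_k(f)$ is $1/3$ if
$r\le k<d$, and $1/2$ if $k\ge d$ (Theorem~\ref{thm:ind}). One cannot ask in
addition that $f$ be close to a homomorphism (Remark~\ref{rem:hom}).

Section~\ref{sec:prelim} collects facts on halfspaces and two tools from property
testing. Hybrid triples are treated in Section~\ref{sec:hyb} and independent
triples in Section~\ref{sec:ind}, each with the examples that give the lower
bounds. Section~\ref{sec:final} returns to the interpretation as impossibility
theorems.

\section{Preliminary results}\label{sec:prelim}

Throughout, $\alg B$ has at least two elements, and $r,d,\ell$ are its invariants
defined above. For a finite tree, $d$ and $\ell$ are the maximum degree and the
number of leaves. A chain with at least three elements has $d=\ell=2$. For
$0<t\le1$ we set
\[
\oh_k(t)=\sup\{\delta_k(f):\eta(f)\le t\},\qquad
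\oi_k(t)=\sup\{\delta_k(f):\eps(f)\le t\},
\]
where $n$, the $\alg A_i$, the $\mu_i$ and $f$ all vary. The constants in
$O(\cdot)$, $\lesssim$ and $\asymp$ are absolute. We write $X_i$ for the support
of $\mu_i$, and $X=X_1\times\cdots\times X_n$. By fixing $y$ suitably, and by the
triangle inequality, we have for every $J\subseteq[n]$
\begin{equation}\label{eq:junta}
\tfrac12\Pr[f(x)\ne f(x_Jy)]\le\min_g\Pr[f(x)\ne g(x)]\le\Pr[f(x)\ne f(x_Jy)],
\end{equation}
where $g$ ranges over the mappings that depend only on the arguments in $J$.

A \emph{halfspace} of a median algebra is a nonempty proper subset whose indicator
is a homomorphism to $\{0,1\}$. Two halfspaces \emph{cross} if their indicators
take all four pairs of values. The following facts are standard
\cite{BH,Bow,vdV}.

\begin{prop}\label{prop:facts}
Finitely generated median algebras are finite. In a finite median algebra the
following assertions hold.
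\begin{itemize}
\item[$(i)$] The distance from $a$ to $b$ in the covering graph is the number of
halfspaces that contain $a$ but not $b$. In particular, halfspaces separate
points, and $b$ is a leaf if and only if $\{b\}$ is a halfspace.
\item[$(ii)$] Pairwise intersecting halfspaces have a common element.
\item[$(iii)$] The rank is the largest number of pairwise crossing halfspaces.
\end{itemize}
\end{prop}

\begin{lemma}\label{lem:width}
Let $\alg M$ be a finite subalgebra of $\alg B$, let $o\in M$, and let $\cH$ be
the set of halfspaces of $\alg M$ that miss $o$, ordered by inclusion. Then $\cH$
has at most $d$ maximal members, and each antichain of $\cH$ has at most $\ell$
members. Moreover, $r\le d\le\ell$.
\end{lemma}

\begin{proof}
For $h\in\cH$, let $b_h$ be the meet of all elements of $h$ for the semilattice
operation $\me(o,\cdot,\cdot)$. The indicator of any $h'\in\cH$ turns this
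operation into the minimum, so $b_h\in h'$ if and only if $h\subseteq h'$. Hence
the maximal members $h$ give distinct neighbours $b_h$ of $o$.

Since $\ell\ge2$, it suffices to consider an antichain with at least two members.
Let $\alg N$ be generated by the corresponding elements $b_h$. For each member
$h$, the set $(M\setminus h)\cup\{b_h\}$ is a subalgebra that contains the
generators. Thus $N\cap h=\{b_h\}$, and $b_h$ is a leaf of $\alg N$.

Finally, the members of $\cH$ that separate $o$ from its neighbours form an
antichain, whence $d\le\ell$. The vertices of $\{0,1\}^s$ have degree $s$, whence
$r\le d$.
\end{proof}

The next two lemmas are versions of known results. We include proofs because we
need arbitrary product measures and vector values. The first is a direct product
theorem as in Dinur and Steurer \cite{DS}, and the argument follows Dinur, Filmus
and Harsha \cite{DFH}.

\begin{lemma}\label{lem:product}
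Let $L_1,\dots,L_n$ be functions on a finite product probability space $X$.
Suppose that $\Pr[\exists i\in S: L_i(x)\ne L_i(x_Sy)]\le\rho$ for every
$S\subseteq[n]$. Then there are functions $g_i$ on $X_i$ such that
$\Pr[\exists i: L_i(x)\ne g_i(x_i)]\le22\rho$.
\end{lemma}

\begin{proof}
Choose $T\subseteq[n]$ uniformly, condition on $(T,y)$, and put $w=y_Tx$. Call a
tuple $v$ \emph{good} if $L_i(v)=L_i(y)$ for all $i\in T$. Let $\gamma$ be the
conditional probability that $w$ is not good, so that $\E\gamma\le\rho$. For
$i\notin T$, let $\kappa_i$ be the conditional probability that $w$ and
$w'=w_{T\cup\{i\}}z$ are both good and $L_i(w)\ne L_i(w')$. In that event $i$ is
the only index of disagreement in $S=T\cup\{i\}$. Grouping the terms according to
$S$, we get $\E\sum_{i\notin T}\kappa_i\le\rho$.

For $i\notin T$ and $a\in X_i$, let $c_i(a)=\Pr[w\text{ good}\mid w_i=a]$, and let
$g_i(a)$ be a most likely value of $L_i$ among the good $w$ with $w_i=a$. Since
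$w$ and $w'$ are independent given $w_i$,
\[
\Pr[w\text{ good},\ c_i(w_i)\ge\tfrac12,\ L_i(w)\ne g_i(w_i)]\le2\kappa_i.
\]
Bessel's inequality gives $\sum_{i\notin T}\Var c_i\le\gamma(1-\gamma)$. If
$\gamma\le1/7$, then by Chebyshev's inequality
\[
\Pr[\exists i\notin T: c_i(w_i)<\tfrac12]
\le\frac{\gamma(1-\gamma)}{(1/2-\gamma)^2}\le7\gamma,
\]
and the bound $7\gamma$ is trivial otherwise. Hence $L_i(w)=g_i(x_i)$ for all
$i\notin T$, except with conditional probability at most
$8\gamma+2\sum_i\kappa_i$. Also $L_i(w)=L_i(x)$ for all $i\notin T$, except with
unconditional probability at most $\rho$. Therefore
\[
D(T)=\min_{(g_i)}\Pr[\exists i\notin T: L_i(x)\ne g_i(x_i)]
\]
has average at most $11\rho$. Choose $T$ with $D(T)+D(\bar T)\le22\rho$, and
combine the two families of functions.
\end{proof}

We say that a function $F$ from $X$ to an abelian group is \emph{$\rho$-modular}
if, for every $S\subseteq[n]$, the identity
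\begin{equation}\label{eq:rect}
F(x)+F(y)=F(x_Sy)+F(y_Sx)
\end{equation}
fails with probability at most $\rho$. Let $Q\subseteq[n]$, and let $v,v'$ be
random tuples of law $\mu$ whose coordinates outside $Q$ are independent of the
coordinates of $(x,y)$ in $Q$. Then a $\rho$-modular $F$ satisfies
\begin{equation}\label{eq:context}
\Pr[F(x_Qv)-F(y_Qv)\ne F(x_Qv')-F(y_Qv')]\le2\rho.
\end{equation}
Indeed, for a fresh tuple $z$, each side equals $F(x_Qz)-F(y_Qz)$ with probability
at least $1-\rho$.

The second lemma is a direct sum theorem. Its proof follows the scheme of David,
Dinur, Goldenberg, Kindler and Shinkar \cite{DDGKS} and of Dinur and Golubev
\cite{DG}; see Bogdanov and Prakriya \cite{BP} for general groups. We use the
theorem of Blum, Luby and Rubinfeld \cite{BLR} in the following form
\cite[Chapter~2]{Gol}: a mapping between finite abelian groups that is additive on
all but a fraction $\beta$ of the pairs agrees with a homomorphism on all but a
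fraction at most $6\beta$ of the points.

\begin{lemma}\label{lem:sum}
Let $V$ be a finite vector space over $\mathbb F_2$ and let $F\colon X\to V$ be
$\rho$-modular. There are functions $\Delta_i\colon X_i^2\to V$ such that, for
every $S\subseteq[n]$, the identity
\begin{equation}\label{eq:sum}
F(x_Sy)=F(y)+\sum_{i\in S}\Delta_i(x_i,y_i)
\end{equation}
fails with probability $O(\rho)$.
\end{lemma}

\begin{proof}
Write $\xi=(x,y)$ and $\phi_\xi(S)=F(x_Sy)-F(y)$. For disjoint $P,Q$,
\eqref{eq:context} with $v=x_Py$ and $v'=y$ shows that
$\phi_\xi(P\cup Q)=\phi_\xi(P)+\phi_\xi(Q)$ fails with probability at most
$2\rho$. Three applications give, for all $T,U\subseteq[n]$,
\[
\Pr[\phi_\xi(T)+\phi_\xi(U)\ne\phi_\xi(T\triangle U)]\le6\rho.
\]
Apply the theorem of Blum, Luby and Rubinfeld to each $\phi_\xi$. We obtain
$L_i(\xi)\in V$ such that $\phi_\xi(T)=\sum_{i\in T}L_i(\xi)$ fails with
probability at most $36\rho$ over $\xi$ and a uniform $T$. Writing
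$S=T\triangle(T\triangle S)$, we get for every fixed $S$
\begin{equation}\label{eq:L}
\Pr\Big[\phi_\xi(S)\ne\sum_{i\in S}L_i(\xi)\Big]\le78\rho.
\end{equation}

Let $\xi'=(x',y')$ arise from $\xi$ by resampling the coordinates outside $S$. For
$Q\subseteq S$, \eqref{eq:context} with $v=y$ and $v'=y'$, together with
\eqref{eq:L}, shows that $\sum_{i\in Q}(L_i(\xi)-L_i(\xi'))\ne0$ with probability
at most $158\rho$. If $L_i(\xi)\ne L_i(\xi')$ for some $i\in S$, then this sum is
nonzero for at least half of the sets $Q\subseteq S$. So Lemma~\ref{lem:product}
applies on $\prod_iX_i^2$ with $316\rho$ in place of $\rho$. Its conclusion and
\eqref{eq:L} give the result.
\end{proof}

\section{Stability on hybrid triples}\label{sec:hyb}

In this section we determine $\oh_k$ for every $\alg B$. The idea is that
halfspaces moved by different voters must usually cross, while at most $r$
halfspaces cross pairwise. We begin with a quantitative form of the second
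statement, in the spirit of Tur\'an's theorem.

\begin{lemma}\label{lem:turan}
Let $W_1,\dots,W_n$ be independent random sets of vertices of a finite graph with
no clique on $r+1$ vertices, where $r\ge1$. Call $h\in W_i$ and $h'\in W_j$, with
$i\ne j$, a \emph{conflict} if they are equal or nonadjacent. If a conflict occurs
with probability $\gamma$, then there is $J\subseteq[n]$ with $|J|\le r$ and
\[
\Pr[\exists i\notin J: W_i\ne\emptyset]\le12\sqrt{r\gamma}.
\]
\end{lemma}

\begin{proof}
Give $i$ the weight $u_i=\Pr[W_i\ne\emptyset]$. We may assume that $n>r$, that
$u_1\ge\cdots\ge u_n$, and that $\sigma=\Pr[\exists i>r: W_i\ne\emptyset]$ is
positive. Put $\theta=\max\{u_{r+1},\sigma/(4r)\}$, so that
$\theta\le\sigma\le\sum_{i>r}u_i$. Pack the indices $i>r$ greedily into $N\ge1$
groups of weight in $[\theta,2\theta)$, leaving a weight less than $\theta$. Then
$\sigma<(2N+1)\theta$. If $\theta=u_{r+1}$, add the groups $\{1\},\dots,\{r\}$.
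Otherwise $\sigma=4r\theta$ and $N\ge2r$. In both cases we have $r+s$ disjoint
groups of weight at least $\theta$, where $s\ge\sigma/(4\theta)$.

Call a group \emph{active} if one of its sets $W_i$ is nonempty. This has
probability at least $1-e^{-\theta}\ge\theta/2$. Sample the groups independently
in two stages. First draw the sets of each group conditionally on its being
active. Then keep them with the probability that the group is active, and
otherwise make them all empty.

After the first stage, pick one vertex from each group, and take a maximal
matching of groups whose vertices are in conflict. The vertices of the unmatched
groups are distinct and form a clique, so the matching has at least $s/2$ pairs.
These pairs survive the second stage independently, each with probability at least
$\theta^2/4$. Hence
\[
\gamma\ge1-e^{-s\theta^2/8}\ge1-e^{-\sigma^2/(128r)}\ge\frac{\sigma^2}{144r},
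\]
and we take $J=[r]$.
\end{proof}

Given $f$ as in \eqref{eq:f}, let $\alg M$ be the finite subalgebra of $\alg B$
generated by $f(X)$. For a halfspace $h$ of $\alg M$, let
$\chi_h\colon X\to\{0,1\}$ be the indicator of $f(x)\in h$. For a set $\cK$ of
halfspaces, put $F_\cK=(\chi_h)_{h\in\cK}\colon X\to\mathbb Z^\cK$.

\begin{prop}\label{prop:core}
If $r<\infty$ and $F=F_\cK$ is $\rho$-modular, then there is $J\subseteq[n]$ with
$|J|\le r$ and $\Pr[F(x)\ne F(x_Jy)]=O(\sqrt{r\rho})$.
\end{prop}

\begin{proof}
We may assume that $\rho\le1$. Apply Lemma~\ref{lem:sum} to $F$ modulo $2$, and
let $\zeta=O(\rho)$ bound the failure probabilities of \eqref{eq:sum}. The
supports $W_i\subseteq\cK$ of the vectors $\Delta_i(x_i,y_i)$ are independent.

We first show that they are usually pairwise disjoint. Let $T,U$ be independent
uniform subsets of $[n]$. By \eqref{eq:context} with $Q=T\setminus U$,
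$v=x_{T\cap U}y$ and $v'=x_Uy$, the identity of integer vectors
\begin{equation}\label{eq:TU}
F(x_Ty)+F(x_Uy)=F(x_{T\cap U}y)+F(x_{T\cup U}y)
\end{equation}
fails with probability at most $2\rho$. Fix $(x,y)$, and suppose that
$I=\{i:h\in W_i\}$ has at least two elements for some $h$. The probability that
$I$ meets both $T\setminus U$ and $U\setminus T$ in an odd number of elements is
$\frac14(1-2^{1-|I|})\ge\frac18$. If this happens and \eqref{eq:sum} holds for the
four sets in \eqref{eq:TU}, then the $h$-coordinate of one side of \eqref{eq:TU}
is $0$ and that of the other is $2$. So the $W_i$ fail to be pairwise disjoint
with probability at most $8(4\zeta+2\rho)$.

Next, fix $(x,y)$ such that the $W_i$ are pairwise disjoint, and suppose that
$h\in W_i$ and $h'\in W_j$, with $i\ne j$, do not cross. As $S$ varies, the
coordinates $h,h'$ of the right side of \eqref{eq:sum} take each of the four pairs
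of values equally often. The left side omits one pair, so \eqref{eq:sum} fails for
at least a quarter of the sets $S$. Such $(x,y)$ thus have probability at most
$4\zeta$.

By Proposition~\ref{prop:facts}$(iii)$, Lemma~\ref{lem:turan} applies to the
crossing graph on $\cK$, with $\gamma\le36\zeta+16\rho$. Let $J$ be the set it
provides. If $W_i=\emptyset$ for all $i\notin J$, and \eqref{eq:sum} holds for
$S=J$ and $S=[n]$, then the $0$--$1$ vectors $F(x)$ and $F(x_Jy)$ are equal. So
they differ with probability at most $2\zeta+12\sqrt{r\gamma}=O(\sqrt{r\rho})$.
\end{proof}

\begin{thm}\label{thm:hyb}
If $\alg B$ has finite rank $r$, then every mapping \eqref{eq:f} satisfies
$\delta_r(f)=O(\sqrt{r\eta(f)})$, and
\[
\oh_k(t)\asymp\min\{1,\sqrt{rt}\}\qquad\text{for all }k\ge r\text{ and }0<t\le1.
\]
If $k<r\le\infty$, then $\oh_k(t)\ge1/2$ for all $t$.
\end{thm}

\begin{proof}
Let $\cK$ consist of all halfspaces of $\alg M$. In the cycle $x,x_Sy,y,y_Sx$,
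each tuple is an $S$-hybrid of its two neighbours, and these are independent with
law $\mu$. If \eqref{eq:rect} fails for $\chi_h$, then $h$ separates the image of
one of the four tuples from the images of both its neighbours, so the median of
that hybrid triple is not preserved. Thus $F_\cK$ is $4\eta(f)$-modular. Since
halfspaces separate points, Proposition~\ref{prop:core} and \eqref{eq:junta} give
the upper bounds.

For the lower bound, take $r$ blocks of $N$ voters, with $\alg A_i=\{0,1\}$ and
identical measures, chosen so that the maximum of a block equals $1$ with
probability $p=\min\{1/2,\sqrt{t/r}\}$. Let $f(x)\in\{0,1\}^r\subseteq B$ be the
tuple of the $r$ maxima. A block can cause a failure on $x,y,x_Sy$ only if its
maximum is $1$ in both $x$ and $y$, so $\eta(f)\le rp^2\le t$. As $N\to\infty$,
any $k$ given coordinates vanish with probability $1-o(1)$. Hence $\delta_k(f)$
tends to the distance from $f$ to the constants, which is
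$1-(1-p)^r\ge\frac14\min\{1,\sqrt{rt}\}$.

If $k<r$, then an embedding $f\colon\{0,1\}^{k+1}\to\alg B$, with the uniform
measure, has $\eta(f)=\eps(f)=0$ and $\delta_k(f)=1/2$.
\end{proof}

\begin{rem}\label{rem:exact}
A median-homomorphism has $\eta(f)=0$ for every $\mu$. If it had $r+1$ essential
arguments, this would be witnessed on a finite product $X$, and the uniform
measure on $X$ would give $\delta_r(f)>0$. So Theorem~\ref{thm:hyb} contains
Theorem~\ref{thm:CM}.
\end{rem}

\section{Stability on independent triples}\label{sec:ind}

A median of three independent outcomes rarely enters a halfspace of small
probability. For this reason $\oi_k$ depends on more than the rank.

\begin{thm}\label{thm:ind}
Let $k\ge1$ and $0<t\le1$.
\begin{itemize}
\item[$(i)$] If $k<r$ or $\ell=\infty$, then $\oi_k(t)\ge1/2$.
\item[$(ii)$] If $\ell<\infty$ and $k\ge d$, then
$\oi_k(t)\asymp\min\{1,\sqrt{\ell t}\}$.
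\item[$(iii)$] If $\ell<\infty$ and $r\le k<d$, then
\[
\min\Big\{1,\sqrt{\ell t}+\Big(1-\frac kd\Big)(dt)^{1/3}\Big\}
\lesssim\oi_k(t)\lesssim\sqrt{\ell t}+(rdt)^{1/3}.
\]
\item[$(iv)$] If $\alg B$ is a tree, $\ell<\infty$ and $k<d$, then
\[
\oi_k(t)\asymp\min\Big\{1,\sqrt{\ell t}+\Big(1-\frac kd\Big)(dt)^{1/3}\Big\}.
\]
\end{itemize}
\end{thm}

We start with the upper bounds. Assume that $\ell<\infty$, and fix $f$ and a
number $\eps>0$ with $\eps(f)\le\eps$. Let $\alg M$ and $\chi_h$ be as in
Section~\ref{sec:hyb}, and put $p_h=\E\chi_h$. The complement of $h$ is a proper
subalgebra of $\alg M$, so $p_h>0$. The halfspaces with $p_h>1/2$ intersect
pairwise, and hence share an element $o$. Let $\cH$ be the set of halfspaces that
miss $o$. It separates the points of $M$, and $p_h\le1/2$ for all $h\in\cH$.

As in \cite{CFMMS}, we compare two random inputs on which the operation takes the
same value. The triples $(x,y,z)$ and $(x_Sy,y_Sx,z)$ have the same law and the
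same median. Hence
\[
V_S(x,y)=\Pr_z\big[\me(f(x),f(y),f(z))\ne\me(f(x_Sy),f(y_Sx),f(z))\big]
\]
satisfies $\E V_S\le2\eps$. Clearly $V_S=V_{\bar S}$. For $h\in\cH$, considering
the $z$ with $\chi_h(z)=0$ and those with $\chi_h(z)=1$, we get
\begin{align}
\chi_h(x)\wedge\chi_h(y)\ne\chi_h(x_Sy)\wedge\chi_h(y_Sx)
&\implies V_S(x,y)\ge1/2,\label{eq:and}\\
\chi_h(x)\vee\chi_h(y)\ne\chi_h(x_Sy)\vee\chi_h(y_Sx)
&\implies V_S(x,y)\ge p_h.\label{eq:or}
\end{align}
Put $e_S(x)=\E_yV_S(x,y)$, and let $e(x)$ be the average of $e_S(x)$ over all $S$.
Also put
\[
q^h_S(x)=\E_y\chi_h(x_Sy),\qquad \lambda_h(S)=\frac{\Var q^h_S}{p_h(1-p_h)}.
\]
Thus $q_S^h$ is the orthogonal projection of $\chi_h$ onto the functions of the
coordinates in $S$. By the Efron--Stein decomposition \cite{ES}, there are numbers
$w_T\ge0$, indexed by the nonempty $T\subseteq[n]$ and summing to $1$, such that
\begin{equation}\label{eq:ES}
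\lambda_h(S)=\sum_{\emptyset\ne T\subseteq S}w_T.
\end{equation}

A single tuple with few failures already forces $\chi_h$ to depend mostly on one
of $S$ and $\bar S$.

\begin{lemma}\label{lem:two}
Let $h\in\cH$ and $x\in X$ satisfy $f(x)\in h$ and
$q^h_S(x)\ge q^h_{\bar S}(x)$, and put $\theta=e_S(x)/p_h$. Then
$\lambda_h(S)\ge1-16\theta$. If $\theta<1/16$, then also
$q^h_{\bar S}(x)<3/4<q^h_S(x)$.
\end{lemma}

\begin{proof}
We may assume that $\theta<1/16$, and we drop the index $h$. As functions of $y$,
the variables $\chi(x_Sy)$ and $\chi(y_Sx)$ are independent, with means
$\alpha=q_S(x)$ and $\beta=q_{\bar S}(x)$. By \eqref{eq:and} and \eqref{eq:or},
\[
\Pr_y[\chi(y)\ne\chi(x_Sy)\chi(y_Sx)]\le2\theta p,
\qquad(1-\alpha)(1-\beta)\le\theta.
\]
The first inequality gives $\beta^2\le\alpha\beta<9p/8\le9/16$, so $\beta<3/4$.
The second then gives $1-\alpha\le4\theta<1/4$, and therefore $\beta\le3p/2$.
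It follows that
\[
\Pr_y[\chi(y)\ne\chi(y_Sx)]\le2\theta p+\beta(1-\alpha)\le8\theta p.
\]
The function $y\mapsto\chi(y_Sx)$ depends only on the coordinates in $S$. Hence
$p(1-p)(1-\lambda(S))=\E(\chi-q_S)^2\le8\theta p$, and the result follows from
$p\le1/2$.
\end{proof}

Call $h\in\cH$ \emph{regular} if it has a \emph{witness}, that is, a tuple
$x\in X$ with $f(x)\in h$ and $e(x)\le p_h/256$. The next lemma attaches a voter
to each regular halfspace. It plays the part that the Friedgut--Kalai--Naor
theorem \cite{FKN} plays in \cite{Kalai}.

\begin{lemma}\label{lem:dictator}
For each regular $h$ there is a unique $j(h)\in[n]$ with
$\lambda_h(\{j(h)\})\ge3/4$. If $h\subseteq h'\in\cH$, then $h'$ is regular and
$j(h')=j(h)$.
\end{lemma}

\begin{proof}
Let $x$ be a witness for $h$. Lemma~\ref{lem:two}, applied to $S$ or to $\bar S$,
gives $\lambda_h(S)^2+\lambda_h(\bar S)^2\ge1-32e_S(x)/p_h$. Averaging over $S$
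and using \eqref{eq:ES}, we obtain
\[
\frac78\le\sum_{T,T'}w_Tw_{T'}2^{1-|T\cup T'|}
\le\frac12+\frac12\sum_iw_{\{i\}}^2\le\frac12+\frac12\max_iw_{\{i\}}.
\]
This proves the first assertion. Note that $\lambda_h(S)\le1/4$ whenever
$j(h)\notin S$.

The tuple $x$ is also a witness for $h'$. Suppose that $j(h)\ne j(h')$. Half of
the sets $S$ contain exactly one of these two indices, so one such $S$ satisfies
$e_S(x)\le2e(x)\le p_h/128\le p_{h'}/128$. Passing to $\bar S$ if necessary, we
may assume that $j(h)\in S$. Then $\lambda_h(\bar S)\le1/4$ and
$\lambda_{h'}(S)\le1/4$. The first assertion of Lemma~\ref{lem:two} forces
$q^h_S(x)>q^h_{\bar S}(x)$ and $q^{h'}_{\bar S}(x)>q^{h'}_S(x)$. Its second
assertion then gives $q_S^{h'}(x)<3/4<q_S^h(x)$, which contradicts
$h\subseteq h'$.
\end{proof}

We now control all regular halfspaces at once, with no union bound over them. For
$u>0$, let $\cR(S,u)$ be the set of regular $h$ with $j(h)\in S$ and $p_h\ge u$.

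\begin{lemma}\label{lem:all}
For all $S\subseteq[n]$ and $u>0$,
\begin{itemize}
\item[$(i)$] $\Pr[\exists h\in\cR(S,u): q^h_{\bar S}(x)\ge3/4]\le32\eps/u$;
\item[$(ii)$] $\Pr[\exists h\in\cR(S,u): \chi_h(x)=1,\ \chi_h(x_Sy)=0]\le40\eps/u$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $x=(a,b)$ and $y=(a',b')$, where $a,a'$ are the parts indexed by $S$. For
$h\in\cR(S,u)$ put $Q_h(b)=q^h_{\bar S}(x)=\E_a\chi_h(a,b)$. Since
$\lambda_h(\bar S)\le1/4$,
\[
\E Q_h=p_h,\qquad \E Q_h^2\le p_h^2+\tfrac14p_h(1-p_h)\le\tfrac58p_h.
\]

$(i)$: Fix $b$ and $h\in\cR(S,u)$ with $Q_h(b)\ge3/4$. Consider the event that
$\chi_h(a,b)=\chi_h(a',b')=1$ and $\chi_h(a,b')=0$. Its probability over $a,a',b'$
is at least
\[
\E_{b'}\big[Q_h(b')\big(\tfrac34-Q_h(b')\big)\big]\ge p_h/8.
\]
By \eqref{eq:and}, $\E[V_S\mid b]\ge u/16$. By Markov's inequality, such $b$ have
probability at most $32\eps/u$.

$(ii)$: Fix $(a,b,b')$ for which the event in $(ii)$ holds, with halfspace $h$,
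and the event in $(i)$ does not. With probability at least $1/4$ over $a'$ we have
$\chi_h(a',b)=0$, and then \eqref{eq:or} applies. Thus
$\E[V_S\mid a,b,b']\ge u/4$, and such triples have probability at most $8\eps/u$.
\end{proof}

Let $E_i$ be the event that $f(x)$ lies in a regular halfspace $h$ with $j(h)=i$.
By Lemma~\ref{lem:dictator}, this $h$ can be taken maximal in $\cH$. By
Lemma~\ref{lem:width}, at most $d$ of the events $E_i$ are therefore nonempty. Put
$\tau(J)=\Pr[\bigcup_{i\notin J}E_i]$.

\begin{prop}\label{prop:upper}
For every $J\subseteq[n]$,
\begin{equation}\label{eq:upper}
\Pr[f(x)\ne f(x_Jy)]\le94\sqrt{\ell\eps}+2\tau(J).
\end{equation}
Moreover, $\tau(J)=O((rd\eps)^{1/3})$ for some $J$ with $|J|\le r$.
\end{prop}

\begin{proof}
The pair $(x,x_Jy)$ is exchangeable. So the left side of \eqref{eq:upper} is at
most twice the probability that some $h\in\cH$ contains $f(x)$ but not $f(x_Jy)$.
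Fix $u>0$. There are four cases.
\begin{itemize}
\item $p_h<u$. The maximal halfspaces with this property form an antichain, so
this case has probability at most $\ell u$ by Lemma~\ref{lem:width}.
\item $p_h\ge u$ and $h$ is not regular. Then $e(x)>u/256$, which has probability
at most $512\eps/u$.
\item $h\in\cR(J,u)$. This has probability at most $40\eps/u$ by
Lemma~\ref{lem:all}$(ii)$.
\item $h$ is regular and $j(h)\notin J$. This has probability at most $\tau(J)$.
\end{itemize}
Taking $u=24\sqrt{\eps/\ell}$ gives \eqref{eq:upper}.

For the second assertion take a new threshold $u>0$, and let
$\cK=\{h\in\cH:p_h\ge u\}$ and $F=F_\cK$. If \eqref{eq:rect} fails for $F$, then
$V_S(x,y)\ge u$ by \eqref{eq:and} or \eqref{eq:or}. So $F$ is
$(2\eps/u)$-modular, and Proposition~\ref{prop:core} gives $J$ with $|J|\le r$ and
\[
\pi:=\Pr[F(x)\ne F(x_Jy)]=O(\sqrt{r\eps/u}).
\]
Suppose that $f(x)$ lies in a regular $h$, maximal in $\cH$, with $j(h)\notin J$.
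The case $p_h<u$ has probability at most $du$ by Lemma~\ref{lem:width}. Otherwise
$h\in\cR(\bar J,u)$. The case $q^h_J(x)\ge3/4$ then has probability at most
$\min\{1,32\eps/u\}$ by Lemma~\ref{lem:all}$(i)$. In the remaining case
$\Pr_y[F(x)\ne F(x_Jy)]\ge1/4$, and such $x$ have probability at most $4\pi$.
Hence $\tau(J)\le du+O(\sqrt{r\eps/u})$, and we take $u=(r\eps/d^2)^{1/3}$.
\end{proof}

Each of the two error terms is accounted for by an example.

\begin{example}\label{ex:leaves}
Let $\alg N$ be a finite subalgebra of $\alg B$ with pairwise nonadjacent leaves
$b_1,\dots,b_L$, and let $c_j$ be the neighbour of $b_j$. We can take $L=1$ if
$\ell=2$, $L=\ell$ if $3\le\ell<\infty$, and $L$ arbitrarily large if
$\ell=\infty$. Let $\alg A_1=\alg N$, with $\mu_1$ uniform on these leaves. Let
$\alg A_2=\cdots=\alg A_n=\{0,1\}$ have identical measures, chosen so that
$G=\{x:\max_{i\ge2}x_i=1\}$ has probability $p=\min\{1/2,\sqrt{Lt}/3\}$. Set
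$f(x)=c_j$ if $x_1=b_j$ and $x\notin G$, and $f(x)=x_1$ in all other cases.

Only the halfspaces $\{b_j\}$ and their complements can separate $f(x)$ from
$x_1$. So if $f(\me(x,y,z))$ and $\me(f(x),f(y),f(z))$ differ, one of them is some
$b_j$. This requires that two of $x_1,y_1,z_1$ equal $b_j$ and that two of $x,y,z$
lie in $G$. Thus $\eps(f)\le L\cdot3L^{-2}\cdot3p^2\le t$.

As $n\to\infty$, every mapping with at most $k$ essential arguments is within
$o(1)$ of a function of $x_1$, so $\delta_k(f)\ge p-o(1)$. Therefore
$\oi_k(t)\ge\frac15\min\{1,\sqrt{\ell t}\}$, and $\oi_k(t)\ge1/2$ if
$\ell=\infty$.
\end{example}

\begin{example}\label{ex:degree}
Let $k<d<\infty$ and $t\le1/d$. In a finite subalgebra of $\alg B$, take an
element $o$ with neighbours $a_1,\dots,a_d$, and let $h_i$ be the halfspace that
contains $a_i$ but not $o$. Write $i\sim j$ if $h_i\cap h_j=\emptyset$. Choose
$\Lambda\le d$ such that each $i$ has fewer than $\Lambda$ indices $j\sim i$; the
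choice $\Lambda=d$ is always possible.

If $I\subseteq[d]$ contains no pair $i\sim j$, then there is an element $a_I$
which, among the halfspaces missing $o$, lies exactly in the $h_i$ with $i\in I$.
To construct it, take $w\in\bigcap_{i\in I}h_i$, start from $o$, and apply the
mappings $\me(\cdot,a_i,w)$, $i\in I$, in turn. Now let $n=d$,
$\alg A_i=\{0,1\}$ and $\mu_i(1)=p=(t/(9d\Lambda))^{1/3}$, so that
$\Lambda p\le1/2$. Define
\[
f(x)=a_{I(x)},\qquad I(x)=\{i: x_i=1\text{ and }x_j=0\text{ for all }j\sim i\}.
\]
A failure on $(x,y,z)$ is detected by some $h_i$. It requires that two of
$x_i,y_i,z_i$ equal $1$, and that one of $x_j,y_j,z_j$ equals $1$ for some
$j\sim i$. Thus $\eps(f)\le d\cdot3p^2\cdot3\Lambda p=t$.

Let $|J|=k$ and $s=(d-k)p$, and let $Z$ count the $i\in I(x)\setminus J$ with
$y_i=0$. Then $\E Z\ge s(1-\Lambda p)\ge s/2$ and $\E Z^2\le s+s^2$, so
$\Pr[Z>0]\ge\frac18\min\{1,s\}$ by the Cauchy--Schwarz inequality. Since $Z>0$
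implies $f(x)\ne f(x_Jy)$, \eqref{eq:junta} gives
\begin{equation}\label{eq:lower}
\oi_k(t)\ge\frac1{16}\min\Big\{1,(d-k)\Big(\frac t{9d\Lambda}\Big)^{1/3}\Big\}.
\end{equation}
For the chain $\{-1,0,1\}$, this example is $f(x_1,x_2)=x_1-x_2$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:ind}]
$(i)$: Use the embedding at the end of the proof of Theorem~\ref{thm:hyb} if
$k<r$, and Example~\ref{ex:leaves} if $\ell=\infty$.

$(ii)$: The set $J=\{i:E_i\ne\emptyset\}$ has at most $d$ elements and
$\tau(J)=0$. By \eqref{eq:junta} and \eqref{eq:upper},
$\delta_d(f)\le94\sqrt{\ell\eps}$. The lower bound is Example~\ref{ex:leaves}.

$(iii)$: The upper bound follows from \eqref{eq:junta} and
Proposition~\ref{prop:upper}. If $\ell t\ge1$, then Example~\ref{ex:leaves} gives
the lower bound. Otherwise $t\le1/d$, and we combine that example with
\eqref{eq:lower} for $\Lambda=d$.

$(iv)$: Only the upper bound remains. In a tree no two halfspaces cross, so
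distinct maximal members of $\cH$ are disjoint. Hence the events $E_i$ are
pairwise disjoint. We may assume that $n>k$ and that $\Pr[E_i]$ is nonincreasing
in $i$, so that it vanishes for $i>d$. By Proposition~\ref{prop:upper},
$\sum_{i\ge2}\Pr[E_i]=O((d\eps)^{1/3})$. Therefore
\[
\tau([k])\le\frac{d-k}{d-1}\sum_{i\ge2}\Pr[E_i]
=O\Big(\Big(1-\frac kd\Big)(d\eps)^{1/3}\Big),
\]
and we conclude by \eqref{eq:junta} and \eqref{eq:upper}.
\end{proof}

\begin{rem}\label{rem:rank}
The factor $r$ in Theorem~\ref{thm:ind}$(iii)$ cannot be dropped. Let
$\alg B=\mathbb R^r$. A leaf of a finite subalgebra is the unique maximizer or
minimizer of some coordinate, so $d=\ell=2r$. Example~\ref{ex:degree} applies to
the centre of $\{-1,0,1\}^r$ with $\Lambda=2$. Together with the upper bound and
the monotonicity of $\oi_r$, it gives $\oi_r(t)\asymp\min\{1,(r^2t)^{1/3}\}$.
\end{rem}

\begin{rem}\label{rem:hom}
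In Theorem~\ref{thm:ind} the approximating mapping cannot be required to be a
homomorphism, even for $n=1$ and $\alg B=\mathbb Z$. Give the chain $[N^2]$ the
uniform measure, and let $f$ reverse each of its $N$ consecutive blocks of length
$N$. The median of three points in distinct blocks is preserved, so
$\eps(f)\le3/N$. A median-homomorphism between chains is monotone, and so agrees
with $f$ on at most $N$ of the $N^2$ points.
\end{rem}

\section{Concluding remarks}\label{sec:final}

We have determined the order of $\oh_k$ for all median algebras, and that of
$\oi_k$ for all trees. The exponent $1/3$ recalls the cubic dependence in Keller's
form of Arrow's theorem \cite{Keller}. In higher rank, Theorem~\ref{thm:ind} gives
the exponent of $t$ in every case, but in one range it leaves the coefficient
open.

\begin{problem}
For $\ell<\infty$ and $2\le r\le k<d$, determine $\oi_k(t)$ up to an absolute
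constant in terms of the structure of $\alg B$.
\end{problem}

Read as impossibility theorems, our results say that tolerating rare failures on
hybrid triples never allows a tree-valued rule to stay far from the dictatorial
and constant rules, whatever the number of voters and their (independent)
distributions. Tolerating rare failures on independent triples allows this exactly
when the tree has unboundedly many leaves. The case $k=1$ of
Theorems~\ref{thm:hyb} and~\ref{thm:ind} thus strengthens Theorem~\ref{thm:CFM} as
follows.

\begin{cor}
Let $\alg B$ be a median algebra with at least two elements.
\begin{itemize}
\item[$(i)$] We have $\oh_1(t)\to0$ as $t\to0$ if and only if $\alg B$ is a tree.
In that case $\oh_1(t)\asymp\sqrt t$.
\item[$(ii)$] We have $\oi_1(t)\to0$ as $t\to0$ if and only if $\alg B$ is a tree
with $\ell<\infty$. In that case $\oi_1(t)\asymp\sqrt t$ if $|B|=2$, and
$\oi_1(t)\asymp\min\{1,\sqrt{\ell t}+(dt)^{1/3}\}$ if $|B|\ge3$.
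\end{itemize}
\end{cor}

\end{document}
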